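# Conditioning on the Lag First: A Short Proof that DOLCE Is Unbiased

Claude

*Autonomous unpublished manuscript*

**Abstract.** The DOLCE estimator of Tamano (2025) evaluates a contextual-bandit policy with importance weights that depend on a lagged context. Its main guarantee is that the oracle estimator is unbiased under lag overlap and residual invariance, even when overlap fails at the current context. We give a shorter proof. Once the lag is fixed, the correction term is inverse propensity scoring in a bandit without context, and the cancellation is a chain of three equalities. The argument needs no general bias formula, and the cancellation uses no conditional independence. It gives unbiasedness conditionally on the lag and also covers the policy gradient. Finally, we show that the companion asymptotic-normality theorem fails as stated, and we prove a corrected version.

## 1 Introduction

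Recommendation and clinical decision systems often have to judge a new policy from data recorded under an old one. This task, *off-policy evaluation* (OPE), is usually solved by reweighting the recorded rewards, possibly after subtracting a reward model (Dudík et al., 2011). Reweighting breaks down when the new policy takes actions that the old one excluded (Sachdeva et al., 2020).

DOLCE (Tamano, 2025) responds by averaging both policies over the current context, given a lagged context. The main theorem of that paper, Theorem 3.5, says that the resulting estimator is unbiased if the averaged policies overlap and the error of the reward model depends only on the lag and the action. The original proof is the only one we know. It derives a bias formula for arbitrary reward models by expanding over the current-context logging propensities. It then conditions on the lag and averages those propensities out again. Related work is discussed in Appendix A.

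We condition on the lag at the start, which removes both the expansion and its reversal. At a fixed lag, each action has one logging probability, one target probability and one model error. The weight turns the first number into the second, so the correction term estimates the model's error under the target policy.

This proves the theorem in full, together with a conditional version under fewer assumptions and the gradient analogue. No earlier result on DOLCE is used. The ingredients, iterated expectation and the identity of Horvitz and Thompson (1952), are classical. Our contribution is the shorter route.

## 2 Preliminaries

### 2.1 Setup

We observe $n$ i.i.d. copies of $(Z,X,A,R)\sim P$. Here $X\in\mathbb R^d$ is the current context, $A$ is an action in a finite set, and $R$ is a real reward. The variable $Z$ is the context at one fixed lag $k$, written $X^{(k)}$ by Tamano (2025). The target policy is $\pi(a\mid x)$, and $\pi_0(a\mid x):=P(A=a\mid X=x)$. The two mean rewards are

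$$
q(x,a):=\mathbb E[R\mid X=x,A=a],\qquad q_k(x,z,a):=\mathbb E[R\mid X=x,Z=z,A=a].
$$

We write

$$
V(\pi):=\mathbb E\Big[\sum_a\pi(a\mid X)\,q(X,a)\Big],\qquad v:=\sum_a\pi(a\mid X)\,q_k(X,Z,a).
$$

The first quantity is the *policy value*. Throughout, $R$ and $v$ are integrable.

### 2.2 Support Violation

Where $\pi_0(a\mid x)=0$, the law $P$ determines neither $q$ nor $q_k$. There, both denote the mean reward that the environment would return for action $a$, given $X$ or given $(X,Z)$. Thus, by definition,

$$
q(X,a)=\mathbb E[q_k(X,Z,a)\mid X]\qquad\text{on }\{\pi_0(a\mid X)=0\}. \tag{1}
$$

This holds whether the means come from potential outcomes or from a reward kernel, as in Appendix C of Tamano (2025). Any versions of $q$ and $q_k$ satisfying (1) may be used. That appendix takes $\mathbb E[v]$ as its definition of the value, and our proof covers both definitions.

## 3 Proposed Argument

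### 3.1 Lagged Formulation

The lag-marginal policies and the lag weight are

$$
\bar\pi(a\mid z):=\mathbb E[\pi(a\mid X)\mid Z=z],\qquad
\bar\pi_0(a\mid z):=P(A=a\mid Z=z),\qquad
w(z,a):=\frac{\bar\pi(a\mid z)}{\bar\pi_0(a\mid z)},
$$

with $w:=0$ where the denominator vanishes. Let $\tilde q(x,z,a)$ be a fixed measurable reward model. The following assumptions are taken from Tamano (2025).

**Assumption 3.1 (Current-action sufficiency).** $A$ and $Z$ are independent given $X$.

**Assumption 3.2 (Lag overlap).** For almost every $z$ and every $a$, if $\bar\pi(a\mid z)>0$ then $\bar\pi_0(a\mid z)>0$.

**Assumption 3.3 (Residual invariance).** There is a measurable real function $\delta$ such that, for every $a$,

$$
q_k(X,Z,a)-\tilde q(X,Z,a)=\delta(Z,a)\quad\text{a.s.}
$$

### 3.2 Unbiasedness for OPE

The oracle DOLCE estimator $\hat V_k$ is the sample mean of

$$
\psi:=w(Z,A)\{R-\tilde q(X,Z,A)\}+\sum_a\pi(a\mid X)\,\tilde q(X,Z,a).
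$$

Let $\mathbb E_z$ denote expectation under the conditional law of $(X,A,R)$ given $Z=z$.

**Theorem 3.4 (Unbiasedness).** *Let Assumptions 3.2 and 3.3 hold.*

*(i) For almost every $z$, $\mathbb E_z[\psi]=\mathbb E_z[v]$.*

*(ii) If Assumption 3.1 also holds and $\psi$ is integrable, then $\mathbb E[\hat V_k]=V(\pi)$.*

See Appendix C.1 for the proof.

**The bandit at a fixed lag.** Given $Z=z$, regard the residual $R-\tilde q(X,z,A)$ as the payoff of arm $A$. Arm $a$ has mean payoff $\delta(z,a)$ and is pulled with probability $\bar\pi_0(a\mid z)$. The first term of $\psi$ is inverse propensity scoring for this bandit, so its mean is $\sum_a\bar\pi(a\mid z)\delta(z,a)$. This is exactly the amount by which the mean of the second term falls short of $\mathbb E_z[v]$.

**Remark 3.5 (Strength of the statement).** Part (ii) contains Theorem 3.5 of Tamano (2025). Integrability of $\psi$ only says that the expectation in that theorem exists, and we place no separate moment condition on $w$ or $\delta$. The original also assumes consistency and unconfoundedness, which give $V(\pi)$ its causal meaning, and a lower bound $\epsilon$ in the overlap condition. We use none of these. Part (i) remains true when the logging policy depends on the lag.

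### 3.3 Unbiasedness for Off-Policy Learning

The argument never uses that $\pi$ is nonnegative or sums to one, so it also applies to derivatives of $\pi$. Let $\pi=\pi_\theta$ be differentiable in $\theta$, and put

$$
u(a\mid x):=\pi_\theta(a\mid x)\nabla_\theta\log\pi_\theta(a\mid x),\qquad
\bar s(a\mid z):=\frac{\mathbb E_z[u(a\mid X)]}{\bar\pi(a\mid z)}.
$$

We set $u:=0$ where $\pi=0$, and $\bar s:=0$ where $\bar\pi=0$. The oracle DOLCE gradient estimator is the sample mean of

$$
\psi^\nabla:=w(Z,A)\,\bar s(A\mid Z)\{R-\tilde q(X,Z,A)\}+\sum_a u(a\mid X)\,\tilde q(X,Z,a).
$$

**Corollary 3.6 (Gradient).** *Let Assumptions 3.1–3.3 hold. Suppose that $\psi^\nabla$, $\sum_a u(a\mid X)q_k(X,Z,a)$ and each $u(a\mid X)$ are integrable. Then*

$$
\mathbb E[\psi^\nabla]=\mathbb E\Big[\sum_a u(a\mid X)\,q(X,a)\Big].
$$

*The right side equals $\nabla_\theta V(\pi_\theta)$ whenever $V$ can be differentiated under the expectation.*

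See Appendix C.2 for the proof. This is the oracle claim in Remark 3.6 of Tamano (2025).

## 4 Example

The proof uses residual invariance twice, once at the logged action and once at the target's actions. This example shows that the second use cannot be dropped.

### 4.1 Data Generating Process

Let $Z$ be constant, $X\sim\mathrm{Bernoulli}(1/2)$ and $A=X$. The target policy always plays action $1$. Action $a$ pays $\mathbf 1\{X=0,a=1\}+\varepsilon$, where $\varepsilon\sim N(0,1)$ is independent of $X$.

Then $V(\pi)=1/2$, and the logged reward is $R=\varepsilon$. Overlap fails at $(x,a)=(0,1)$. However, Assumptions 3.1 and 3.2 hold, with $w=2A$.

### 4.2 Results

**Invariance at every action.** If $\tilde q=q_k-\delta(a)$, then $\psi=2A\{\varepsilon+\delta(1)\}+\mathbf 1\{X=0\}-\delta(1)$. Its mean is $1/2$ for every $\delta$, as Theorem 3.4 predicts.

**Invariance at logged actions only.** The model $\tilde q\equiv0$ has no error at any logged pair. Nevertheless $\psi=2A\varepsilon$, so $\hat V_k\to0\ne V(\pi)$ almost surely.

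**Consequence for inference.** Theorem B.7 of Tamano (2025) asserts consistency and asymptotic normality under rate conditions in $L_2(P)$, where $P$ is the logged law. With $\hat q\equiv0$ and $\hat w=w$, all of its hypotheses hold here, and every norm in its rate conditions is zero. That theorem is therefore false as stated. The step that fails is the bound on the remainder $B_n$, which involves model errors at actions that are never logged in the given context. Appendix B gives a corrected statement. The unbiasedness theorem is unaffected.

## 5 Conclusion

At a fixed lag, DOLCE corrects its reward model by inverse propensity scoring in a bandit without context. This gives oracle unbiasedness for both the value and the gradient. It also shows that the reward model's error must be controlled at the target's actions as well as the logged ones.

## Appendix A Related Work

### A.1 Marginalized Importance Weights

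Rowland et al. (2020) condition importance weights on a statistic of the trajectory, assuming that the full weights exist. Saito and Joachims (2022) marginalize the weights over action embeddings. The closest relative of Theorem 3.4 is the unbiasedness of OffCEM (Saito et al., 2023). There, weights on action clusters correct a reward model whose error is constant within each cluster at a given context. DOLCE coarsens the context where OffCEM coarsens the action, and the mechanism of cancellation is the same.

### A.2 Collaborative Double Robustness

In causal inference, van der Laan and Gruber (2010) showed that a propensity score need only adjust for the error of the outcome regression. Díaz (2018) and de Aguas (2026) develop this principle under positivity. When the target policy plays one fixed action, Theorem 3.4 is an instance of the principle. For general targets, DOLCE also marginalizes the numerator of the weight.

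### A.3 Positioning of This Paper

The estimator, the assumptions and the unconditional theorem are due to Tamano (2025). The original proof also conditions on the lag, in its last step, and it also relies on $\bar\pi_0w=\bar\pi$. We remove its general bias formula (Proposition B.3), its expansion over $\pi_0(a\mid X)$, and the conditional-independence argument that undoes this expansion. The identity $\mathbb E[v]=V(\pi)$ is Lemma B.2 there. We reprove it in one line, and it is our only use of Assumption 3.1. The example in Section 4 rests on the known fact that doubly robust estimators inherit model error on unsupported actions (Sachdeva et al., 2020).

## Appendix B Supplementary Technical Material

This appendix corrects the inference theorem and is not needed for Theorem 3.4. Let $\|\cdot\|$ be the $L_2(P)$ norm. For a function $f(x,z,a)$, define

$$
\|f\|_*^2:=\mathbb E[f(X,Z,A)^2]+\mathbb E\Big[\sum_a\pi(a\mid X)f(X,Z,a)^2\Big].
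$$

Split the sample into a fixed number of folds of nearly equal size. On each fold, evaluate $\psi$ with $(\tilde q,w)$ replaced by estimates $(\hat q,\hat w)$ fitted on the other folds. Let $\hat V_k^{\rm cf}$ be the overall mean. Write $\Delta:=q_k-\hat q$ and $\varepsilon:=R-q_k(X,Z,A)$.

**Theorem B.1 (Asymptotic normality).** *Let Assumptions 3.1 and 3.2 hold. Suppose that $R,v\in L_2(P)$ and that $|w|,|\hat w|\le M$ for a constant $M$. Suppose that for each fold there is a function $\hat\delta(z,a)$, determined by the other folds, such that*

$$
\|\Delta\|_*+\|\hat w-w\|=o_p(1),\qquad
\|\Delta\|\,\|\hat w-w\|=o_p(n^{-1/2}),\qquad
\|\Delta-\hat\delta\|_*=o_p(n^{-1/2}).
$$

*Then $\sqrt n\,\{\hat V_k^{\rm cf}-V(\pi)\}\to_d N\big(0,\operatorname{Var}[w(Z,A)\varepsilon+v]\big)$.*

See Appendix C.3 for the proof. The essential change from the original statement is the norm $\|\cdot\|_*$. We also assume explicitly that $\hat w$ is bounded and that $v$ is square integrable.

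## Appendix C Proofs

### C.1 Proof of Theorem 3.4

*Proof.* **(i)** Fix $z$ outside a null set, so that the assumptions hold given $Z=z$ and $R$ and $v$ are integrable under $\mathbb E_z$. Drop $z$ from all arguments. The values $w(a)$ and $\delta(a)$ are now finitely many constants, so every term below is integrable under $\mathbb E_z$. We have

$$
\mathbb E_z\big[w(A)\{R-\tilde q(X,A)\}\big]
=\mathbb E_z\big[w(A)\,\delta(A)\big]
=\sum_a\bar\pi(a)\,\delta(a)
=\mathbb E_z\Big[v-\sum_a\pi(a\mid X)\,\tilde q(X,a)\Big]. \tag{2}
$$

- The first equality conditions on $(X,A)$, which replaces $R$ by $q_k$, and uses $q_k-\tilde q=\delta$.
- The second uses $\bar\pi_0(a)w(a)=\bar\pi(a)$, which holds by lag overlap.
- The third uses $\bar\pi(a)=\mathbb E_z[\pi(a\mid X)]$ and $\delta=q_k-\tilde q$.

Moving the last sum in (2) to the left gives $\mathbb E_z[\psi]=\mathbb E_z[v]$.

**(ii)** Averaging over $z$ gives $\mathbb E[\hat V_k]=\mathbb E[\psi]=\mathbb E[v]$. On $\{\pi_0(a\mid X)>0\}$, iterated expectation and Assumption 3.1 give

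$$
q(X,a)=\mathbb E[q_k(X,Z,a)\mid X,A=a]=\mathbb E[q_k(X,Z,a)\mid X].
$$

Elsewhere the two outer terms agree by (1). Hence $\mathbb E[v\mid X]=\sum_a\pi(a\mid X)q(X,a)$, and so $\mathbb E[v]=V(\pi)$. ∎

### C.2 Proof of Corollary 3.6

*Proof.* Repeat Appendix C.1 coordinatewise, replacing $\pi(a\mid X)$, $\bar\pi(a)$ and $w(a)$ by $u(a\mid X)$, $\mathbb E_z[u(a\mid X)]$ and $w(a)\bar s(a)$. Only the second equality in (2) needs checking. It requires

$$
\bar\pi_0(a)w(a)\bar s(a)=\mathbb E_z[u(a\mid X)].
$$

By lag overlap the left side is $\bar\pi(a)\bar s(a)$, so the identity holds when $\bar\pi(a)>0$. When $\bar\pi(a)=0$, we have $\pi(a\mid X)=0$ almost surely given $Z=z$, and both sides vanish. ∎

### C.3 Proof of Theorem B.1

*Proof.* We follow the usual cross-fitting argument (Chernozhukov et al., 2018). Define

$$
L(f):=w(Z,A)f(X,Z,A)-\sum_a\pi(a\mid X)f(X,Z,a).
$$

By Jensen's inequality, $\|L(f)\|\le(M+1)\|f\|_*$. Each summand of $\hat V_k^{\rm cf}$ equals $w\varepsilon+v+D$, where

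$$
D:=(\hat w-w)(\varepsilon+\Delta)+L(\Delta),
$$

and functions outside $L$ are evaluated at the logged observation.

Fix a fold and condition on the others. With probability tending to one, all norms in the hypothesis are finite. As in (2), both terms of $L(\hat\delta)$ have mean $\sum_a\bar\pi(a\mid z)\hat\delta(z,a)$ given $Z=z$, so $\mathbb E[L(\hat\delta)]=0$. Also $\mathbb E[\varepsilon\mid X,Z,A]=0$. By linearity of $L$ and Cauchy–Schwarz,

$$
|\mathbb E[D]|\le\|\hat w-w\|\,\|\Delta\|+(M+1)\|\Delta-\hat\delta\|_*=o_p(n^{-1/2}).
$$

For every $t>0$,

$$
\|D\|\le t\|\hat w-w\|+2M\big\|\varepsilon\mathbf 1\{|\varepsilon|>t\}\big\|+(3M+1)\|\Delta\|_*.
$$

Letting $n\to\infty$ and then $t\to\infty$ gives $\|D\|=o_p(1)$. Chebyshev's inequality, applied conditionally, now shows that the mean of $D$ over the fold is $o_p(n^{-1/2})$.

Finally, $w\varepsilon+v$ is square integrable, and it has mean $V(\pi)$ by Theorem 3.4 with $\tilde q=q_k$. The central limit theorem and Slutsky's lemma give the result. ∎
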